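# The Maximum Flow Problem with Conflicts in Highly Connected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum flow problem with a conflict graph, certain pairs of edges may not both carry flow. The problem is known to be strongly $\mathcal{NP}$-hard on networks made of disjoint paths. We ask how much flow the conflicts can destroy if the network is well connected, and we give the exact answer for undirected networks.

If an undirected network with positive integer capacities is $k$-edge-connected and its conflict graph has maximum degree at most $\Delta\ge 1$, then it has a conflict-free flow of value $\max\{0,\lfloor (k+4)/(2\Delta+2)\rfloor-1\}$. For all $k$ and $\Delta$ this is best possible, and it is strongly $\mathcal{NP}$-hard to decide whether one more unit can be sent. Up to an additive term $O(\Delta^3)$ the value can be reached in polynomial time. The bound follows from a sharp result on matroids: if there are $(\Delta+1)m+\Delta-1$ disjoint bases, then there are $m$ disjoint bases whose union is conflict-free. For directed networks, even Eulerian ones, no degree of connectivity guarantees a positive flow.

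**Keywords:** maximum flow problem; conflict graph; edge-connectivity; independent transversal; matroid

## 1 Introduction

We consider the *maximum flow problem with conflict graph (MFCG)* of Pferschy and Schauer [15]. They proved it to be strongly $\mathcal{NP}$-hard on networks consisting of disjoint paths, even if every arc is in conflict with only one other arc. Such networks are fragile, since the loss of one arc makes a whole path useless. This raises two questions about networks that offer many detours between any two nodes.

- How much flow is guaranteed to survive the conflicts?
- At which flow value does the hardness begin?

For a formal statement let $G=(N,A)$ be an undirected graph, possibly with parallel edges, with a source $s$ and a sink $t\neq s$. Every edge $a$ has a positive integer capacity $u_a$ and can be used in either direction. For $\emptyset\ne S\subsetneq N$ the cut $\delta(S)$ consists of the edges with exactly one end in $S$. The network is *$k$-edge-connected* if every cut contains at least $k$ edges. The ordinary maximum flow value is denoted by $f_{MF}$.

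The *conflict graph* $H=(A,E)$ has the edges of $G$ as its vertices. A set $I\subseteq A$ is *conflict-free* if no two of its elements are adjacent in $H$, and a flow is feasible if the edges it uses form a conflict-free set. By the max-flow min-cut theorem the optimal value is

$$
f_{MFCG}=\max_{I\text{ conflict-free}}\ \ \min_{S:\ s\in S,\ t\notin S}\ \sum_{a\in I\cap\delta(S)}u_a .
$$

This is a special case of the directed problem in [15]. An edge $\{i,j\}$ can be modelled by two new nodes $v,v'$ and arcs $(i,v),(j,v),(v,v'),(v',i),(v',j)$ of the same capacity, where $(v,v')$ inherits the conflicts. As in [15], a conflict graph made of isolated edges is called a *2-ladder*; we also allow isolated vertices.

**Definition 1** *For integers $k,\Delta\ge1$, a $(k,\Delta)$-instance consists of a $k$-edge-connected undirected network and a conflict graph of maximum degree at most $\Delta$. We put*

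$$
\varphi(k,\Delta)=\max\left\{0,\ \left\lfloor\frac{k+4}{2\Delta+2}\right\rfloor-1\right\}.
$$

We will show that $\varphi(k,\Delta)$ answers both questions. Every $(k,\Delta)$-instance has a feasible flow of this value (Section 2). Some instances have no better one, although their value $f_{MF}$ is arbitrarily large (Section 3). In other words, the edge-connectivity needed to guarantee $m\geq 1$ units of flow is exactly

$$
2(\Delta+1)(m+1)-4 .
$$

For all fixed $k$ and $\Delta$ it is strongly $\mathcal{NP}$-hard to decide whether the guarantee can be exceeded, and no constant approximation ratio is possible unless $\mathcal P=\mathcal{NP}$ (Section 4).

Our proof of the exact bound does not give a polynomial time algorithm. In Section 5 we give one that loses an additive term depending only on $\Delta$. Section 6 explains the restriction to undirected networks: in digraphs a 2-ladder can block all flow at any connectivity.

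### 1.1 Related Literature

Paths avoiding forbidden pairs go back to [8]. The complexity of paths, spanning trees and matchings with conflict graphs is studied in [6], and exact algorithms for *MFCG* are given in [16]. We are not aware of earlier work relating $f_{MFCG}$ to the connectivity of the network.

The closest results concern independent transversals. Haxell [10, 11] proved that if the vertices of a graph of maximum degree $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set meets all classes. Szabó and Tardos [17] showed that $2\Delta$ cannot be lowered. The work of Aharoni and Berger [2] extends Haxell's theorem to matroids: $2\Delta$ disjoint bases guarantee a conflict-free base. Applied to the $m$-fold union of a matroid, this gives $m$ disjoint bases with conflict-free union from $2\Delta m$ disjoint bases. For flows it yields $f_{MFCG}\ge\lfloor k/(4\Delta)\rfloor$, the best bound we know how to derive from the literature.

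We replace $2\Delta m$ by the optimal number $(\Delta+1)m+\Delta-1$. The two numbers agree if $m=1$ or $\Delta=1$, and their ratio tends to 2 when both parameters grow. To our knowledge the improvement is new even for partitions. There, Aharoni et al. [1] obtain an independent set with $\lfloor |V_i|/(2\Delta)\rfloor$ vertices in every class $V_i$, and they record the proportion $1/(\Delta+1)$ for chordal graphs. Dai, Liu and Zhang [5] obtain $m$ vertices from classes of size about $m\Delta$, provided that every vertex has few neighbors in each single class. Our Corollary 1 gives the proportion $1/(\Delta+1)$ for all graphs, with a loss of at most one vertex per class after rounding down.

Splitting a $k$-edge-connected graph into two highly connected spanning subgraphs is a related problem with a special 2-ladder: glue two copies of the graph at a node and put every edge in conflict with its copy. For this problem the connectivity $k/4$ given by tree packing was recently improved to $k/3-o(k)$, see [12]. Since $\varphi(k,1)=\lfloor k/4\rfloor$, no such improvement is possible for arbitrary 2-ladders.

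## 2 A Guaranteed Flow Value for *MFCG*

Let $M$ be a matroid on $A$ with rank function $r$. We call a vector $w\in\mathbb R^A_{\ge0}$ *$\tau$-spanning* if

$$
w(A\setminus X)\ \ge\ \tau\,\bigl(r(A)-r(X)\bigr)\qquad\text{for all }X\subseteq A. \tag{1}
$$

A subset of $A$ is $\tau$-spanning if its incidence vector is. We recall the base packing theorem.

**Theorem 1** (Edmonds [7]) *For a positive integer $\tau$, a subset of $A$ contains $\tau$ disjoint bases of $M$ if and only if it is $\tau$-spanning.*

The link to flows is the following standard observation.

**Lemma 1** *In the graphic matroid of a $k$-edge-connected graph, $A$ is $k/2$-spanning, and every $\tau$-spanning set has at least $\tau$ edges in every cut.*

**Proof.** If $(N,X)$ has $c$ components, then $r(A)-r(X)=c-1$. For $c\ge2$ every component is left by at least $k$ edges, so $|A\setminus X|\ge kc/2$. For the second claim apply (1) to $X=A\setminus\delta(S)$. $\square$

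### 2.1 Conflict-Free Packings of Bases

Fix an integer $m\ge1$. A set $I\subseteq A$ is *sparse* if $|I\cap X|\le m\,r(X)$ for all $X\subseteq A$. For a sparse set $I$ we call $X$ *$I$-tight* if equality holds. The empty set is $I$-tight. Since $r$ is submodular, unions and intersections of $I$-tight sets are $I$-tight.

We will enlarge a sparse conflict-free set by an alternating search of the kind introduced by Haxell [10]. The new point is the choice of the next element. We admit only elements whose conflicting partners in $I$ all lie in the current tight set. Each step then lowers the rank of that set, so the number of steps is bounded independently of $m$.

**Theorem 2** *Let $m,\Delta\ge1$, let $M$ be a matroid on $A$ with $(\Delta+1)m+\Delta-1$ disjoint bases, and let $H$ be a graph on $A$ of maximum degree at most $\Delta$. Then $M$ has $m$ disjoint bases whose union is conflict-free.*

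**Proof.** Put $\tau=(\Delta+1)m+\Delta-1$ and $\rho=r(A)$. Let $\mathcal I$ be the family of sparse conflict-free sets of maximum cardinality. If this cardinality is $m\rho$, then every $I\in\mathcal I$ satisfies $|I\setminus X|\ge m\rho-m\,r(X)$ for all $X$, and we are done by Theorem 1. So assume that it is at most $m\rho-1$.

For $I\in\mathcal I$ and elements $x_1,\dots,x_\ell\in A\setminus I$, let $Y_i$ be the set of neighbors of $x_i$ in $I$. For $0\le i\le\ell$ let $F_i$ be the largest $I$-tight set disjoint from $Y_1\cup\dots\cup Y_i$. Then $F_0\supseteq F_1\supseteq\dots\supseteq F_\ell$. We call the sequence *alternating* for $I$ if the following holds for $i=1,\dots,\ell$:

(a) $x_i\notin F_{i-1}$, and $x_i$ is not adjacent to any of $x_1,\dots,x_{i-1}$;

(b) $Y_i\subseteq F_{i-1}$;

(c) $Y_i\ne\emptyset$ if $i<\ell$.

An alternating sequence is *closed* if $\ell\ge1$ and $Y_\ell=\emptyset$. Otherwise it is *open*. In particular, the empty sequence is open.

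*Claim. An open sequence has length $\ell<\rho$ and can be extended by one element to an alternating sequence.*

Since $F_0$ is tight and $|I|<m\rho$, we have $r(F_0)<\rho$. The nonempty set $Y_i$ lies in $I\cap F_{i-1}$ and is disjoint from $F_i$. Hence $|I\cap F_i|<|I\cap F_{i-1}|$, and tightness gives $r(F_i)<r(F_{i-1})$. It follows that

$$
q:=\rho-r(F_\ell)\ \ge\ \ell+1,\qquad |I\setminus F_\ell|=|I|-m\,r(F_\ell)\ \le\ mq-1 .
$$

In particular, $\ell<\rho$. Let $B$ consist of the elements of $I\setminus F_\ell$, their neighbors, and the neighbors of $x_1,\dots,x_\ell$. Each $x_i$ has a neighbor in $Y_i\subseteq I\setminus F_\ell$, so it contributes at most $\Delta-1$ further elements. Therefore

$$
|B|\le(\Delta+1)(mq-1)+(\Delta-1)(q-1)=\tau q-2\Delta<|A\setminus F_\ell| ,
$$

where the last step uses that $A$ is $\tau$-spanning. Any element $x_{\ell+1}$ outside $F_\ell\cup B$ lies outside $I$ and satisfies (a) and (b). This proves the claim.

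By the claim, every alternating sequence is an initial part of a closed one, and closed sequences have length at most $\rho$. Choose $I\in\mathcal I$ and a closed sequence for $I$ such that $(|Y_1|,\dots,|Y_\ell|)$ is lexicographically smallest. The element $x=x_\ell$ has no neighbor in $I$. By (a) there is a smallest index $i\le\ell-1$ with $x\notin F_i$. We distinguish two cases.

*Case 1.* $i=0$.

Then $x$ lies in no $I$-tight set. Thus $I+x$ is sparse and conflict-free, which contradicts the maximality of $|I|$.

*Case 2.* $i\ge1$.

Let $Z$ be the smallest $I$-tight set containing $x$. Since $x\in F_{i-1}$, we have $Z\subseteq F_{i-1}$, so $Z$ is disjoint from $Y_1,\dots,Y_{i-1}$. Since $x\notin F_i$, there must be an element $y\in Z\cap Y_i$. Every $I$-tight set containing $x$ also contains $y$. Hence $I'=I+x-y$ is sparse, and so $I'\in\mathcal I$.

Consider $x_1,\dots,x_i$ with respect to $I'$. These elements differ from $x$ by (c), and they are not adjacent to $x$ by (a). Moreover, $y\notin Y_j$ for $j<i$. Their neighbors in $I'$ therefore form the sets

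$$
Y_1,\ \dots,\ Y_{i-1},\ Y_i-y .
$$

For $j<i$ the set $F_j$ contains both $x$ and $y$. A set containing both is $I$-tight if and only if it is $I'$-tight. Thus $F_j$ is also the largest $I'$-tight set disjoint from $Y_1\cup\dots\cup Y_j$.

Conditions (a)–(c) for $x_1,\dots,x_i$ involve only $F_0,\dots,F_{i-1}$, so this sequence is alternating for $I'$. It is an initial part of a closed sequence whose vector starts with $(|Y_1|,\dots,|Y_{i-1}|,|Y_i|-1)$. This contradicts our choice. $\square$

### 2.2 Consequences for Flows and Partitions

Let $m=\varphi(k,\Delta)\ge1$. Then $k/2\ge(\Delta+1)m+\Delta-1$. By Lemma 1 and Theorems 1 and 2, a $(k,\Delta)$-instance has $m$ edge-disjoint spanning trees with conflict-free union. Each tree carries one unit of flow from $s$ to $t$, and we obtain the following.

**Theorem 3** *Every $(k,\Delta)$-instance satisfies $f_{MFCG}\ge\varphi(k,\Delta)$. One conflict-free set of edges supports this flow value for all choices of $s$ and $t$.* $\square$

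**Corollary 1** *Let the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, be partitioned into classes $V_1,\dots,V_p$. Then some independent set contains, for every $i$, at least*

$$
m_i=\left\lfloor\frac{|V_i|+2}{\Delta+1}\right\rfloor-1
$$

*vertices of $V_i$.*

**Proof.** Delete the classes with $m_i\le0$ and let $m$ be the largest remaining $m_i$. Add $m-m_i$ new disjoint cliques of size $\Delta+1$ to $V_i$. Now every class has at least $(\Delta+1)m+\Delta-1$ elements. Apply Theorem 2 to the matroid whose bases contain one element of each class. The resulting set has $m$ elements in each class, of which at most $m-m_i$ are new. $\square$

## 3 The Guarantee is Best Possible

Fix $k,\Delta\ge 1$ and put

$$
m=\varphi(k,\Delta)+1,\qquad b=(\Delta+1)m+\Delta-2\ \ge 1 .
$$

By Definition 1 we have $k\le 2(\Delta+1)(m+1)-5=2b+1$. We will construct a $(2b+1)$-edge-connected network in which no feasible flow has value above $m-1$.

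### 3.1 The Conflict Graph $\Gamma$

The case $m=1$ of the next lemma is due to Szabó and Tardos [17]. We include a construction because we need the exact number of classes. The lemma also shows that Theorem 2 and Corollary 1 are sharp.

**Lemma 2** *There is a graph $\Gamma$ of maximum degree $\Delta$ with a partition into $2\Delta$ classes of size $b$ such that every independent set has at most $m-1$ vertices in some class.*

**Proof.** First let $m=1$. Take disjoint sets $P_1,\dots,P_{\Delta-1}$ and $Q_1,\dots,Q_\Delta$ of size $\Delta$, and join $P_j$ completely to $Q_j$ for $j<\Delta$. List the $\Delta^2$ vertices of $Q_1,\dots,Q_\Delta$ in this order. Put the first $2\Delta-1$ of them into a class $V_0$ and the following groups of $\Delta-1$ into $V_1,\dots,V_{\Delta-1}$. Finally, add $P_j$ to $V_j$ for $1\le j<\Delta$. All classes have size $2\Delta-1$.

The classes $V_0,\dots,V_{j-1}$ receive the first $j\Delta+\Delta-j\ge j\Delta$ vertices of the list. Hence $V_j\subseteq P_j\cup Q_{j+1}\cup\dots\cup Q_\Delta$ for $1\le j<\Delta$. Consider an independent set meeting all classes, and let $j$ be the largest index such that it meets $Q_j$. This index exists because of $V_0$. If $j<\Delta$, the set avoids $P_j$ and thus misses $V_j$. So $j=\Delta$.

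Now take two copies of this graph and join their sets $Q_\Delta$ completely. No independent set meets all $2\Delta$ classes. For general $m$ add $m-1$ new disjoint cliques of size $\Delta+1$ to every class. $\square$

### 3.2 The Network $W$

Choose any integer $d\ge b+3$. The nodes of $W$ are $0,1,\dots,2\Delta\cdot2^d$, arranged in a row, with $s$ the first and $t$ the last. All capacities are one. A pair of consecutive nodes is called a *gap*, and an edge *spans* the gaps between its ends.

We divide the gaps into $2^d$ *segments* of $2\Delta$ consecutive gaps. The segments are labelled from left to right with the binary words of length $d$ in lexicographic order. The *range* of a word $\omega$ is the union of the segments whose label begins with $\omega$.

*Short edges.* Every segment gets its own copy of $\Gamma$. The $i$-th gap of the segment is spanned by $b$ parallel edges, which are the vertices of the $i$-th class of this copy.

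*Long edges.* For every word $\omega$ of length $h\in\{1,\dots,d\}$ we add a set $L_\omega$ of edges inside the range of $\omega$.

- If $h\notin\{d-2,d\}$, then $L_\omega$ is a single edge spanning the whole range.
- If $h=d-2$, then $L_\omega$ is a single edge spanning the middle two of the four segments in the range.
- If $h=d$, then $L_\omega$ has $\Delta$ edges. The $i$-th of them spans the gaps $i,\dots,i+\Delta-1$ of the segment.

For every word $\omega$ of length less than $d$, including the empty word, all edges of $L_{\omega0}$ are in conflict with all edges of $L_{\omega1}$. Together with the copies of $\Gamma$ this defines a conflict graph of maximum degree $\Delta$.

The long edges raise the connectivity but cannot raise the feasible flow. The reason is a descent in a binary tree, an argument also used for colorings of geometric hypergraphs (cf. [14]).

**Theorem 4** *For all $k,\Delta\ge1$ there are $(k,\Delta)$-instances with unit capacities, with $f_{MFCG}=\varphi(k,\Delta)$, and with arbitrarily large $f_{MF}$.*

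**Proof.** For each of the $d-2$ lengths $h\notin\{d-2,d\}$, the long edges of that length form a path from $s$ to $t$. Hence $f_{MF}\ge d-2$, and every gap is spanned by at least $d-2$ long edges.

Next we show that for any two gaps some long edge spans exactly one of them.

- Suppose they lie in the same segment $\omega$. The $g$-th gap is spanned by the edges $1,\dots,g$ of $L_\omega$ if $g\le\Delta$, and by the edges $g-\Delta+1,\dots,\Delta$ if $g>\Delta$. These $2\Delta$ sets are distinct.
- Suppose their labels differ within the first $d-1$ letters. Then we take the edge belonging to the first $d-1$ letters of one label.
- Suppose their labels differ only in the last letter. Let $\omega$ be the common prefix of length $d-2$. The edge in $L_\omega$ spans the segments $\omega01$ and $\omega10$, and hence exactly one of the two gaps.

Now consider a cut, and count the gaps whose two nodes lie on different sides. If there is one such gap, the cut has at least $b+d-2\ge2b+1$ edges. If there are two, it contains $2b$ short edges and every long edge that spans exactly one of them. If there are at least three, it contains $3b\ge2b+1$ short edges. Thus $W$ is $(2b+1)$-edge-connected.

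Finally, let $I$ be conflict-free. It never meets both $L_{\omega0}$ and $L_{\omega1}$. So we can choose a label letter by letter such that $I\cap L_\omega=\emptyset$ for all its nonempty prefixes $\omega$. No long edge of $I$ spans a gap of the corresponding segment. By Lemma 2, one of these gaps is spanned by at most $m-1$ short edges of $I$. This gap defines an $s$-$t$ cut, so $f_{MFCG}\le m-1=\varphi(k,\Delta)$. Equality follows from Theorem 3. $\square$

**Remark 1** The upper bound persists for simple $k$-node-connected graphs. Replace every node $v$ of $W$ by a clique on $\deg(v)+1$ nodes whose edges have no conflicts, and attach the old edges to distinct nodes of the clique. This cannot increase $f_{MFCG}$. Deleting fewer than $k$ nodes leaves every clique nonempty and removes fewer than $k$ old edges, so the graph stays connected.

## 4 Exceeding the Guarantee is Strongly $\mathcal{NP}$-hard

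We reduce from the satisfiability problem. The reduction expresses a formula by pairs of intervals on a line; the hardness of such covering problems is known from [3].

Let $\Phi$ be a formula in conjunctive normal form. By adding clauses $v\vee\bar v$ we may assume that every literal occurs. Given a $(k,\Delta)$-instance $W'$ with unit capacities, we define an instance $\Phi(W')$ as follows.

Arrange *slots* in a row. Every literal $\lambda$ gets a stretch of consecutive slots, one for each of its occurrences, and every clause gets one further slot. Put a copy of $W'$, with its conflicts, into every slot. Identify the sink of each copy with the source of the next. The first source and the last sink become $s$ and $t$. Then add the following *new edges* of capacity one:

- for every literal $\lambda$, an edge $g_\lambda$ joining the two ends of its stretch;
- for every occurrence $o$ of a literal in a clause, an edge $a_o$ joining the ends of the slot of $o$, and an edge $c_o$ joining the ends of the slot of the clause.

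The new conflicts are the pairs $\{g_\lambda,g_{\bar\lambda}\}$ and $\{a_o,c_o\}$, which form a 2-ladder. Gluing $k$-edge-connected graphs at nodes preserves $k$-edge-connectivity. Hence $\Phi(W')$ is again a $(k,\Delta)$-instance.

**Theorem 5** *For all fixed $k,\Delta,j\ge1$ it is strongly $\mathcal{NP}$-hard to distinguish $(k,\Delta)$-instances with $f_{MFCG}=\varphi(k,\Delta)$ from those with $f_{MFCG}\ge\varphi(k,\Delta)+j$, even if all capacities are one.*

**Proof.** Let $f'$ be the optimal value of $W'$.

Suppose $\Phi$ has a satisfying assignment. Take $g_\lambda$ for every true literal, $a_o$ for every occurrence of a false literal, and in every clause one edge $c_o$ belonging to a true literal. These edges form a conflict-free path from $s$ to $t$. So $\Phi(W')$ has optimal value at least $f'+1$.

Conversely, suppose a feasible flow in $\Phi(W')$ has value above $f'$, and let $I$ be the set of edges it uses. Every slot must be spanned by a new edge of $I$, since otherwise the whole flow would pass through one copy of $W'$. Declare $\lambda$ true if $g_\lambda\in I$. This is consistent and can be extended to an assignment. Every clause has an edge $c_o\in I$. Then $a_o\notin I$, so the slot of $o$ is spanned by $g_\lambda\in I$, where $\lambda$ is the literal of $o$. Thus $\Phi$ is satisfied.

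Now start with an instance $W$ from Theorem 4, which has constant size, and apply the operation $\Phi(\cdot)$ $j$ times. The result has polynomial size. Its value is at least $\varphi(k,\Delta)+j$ if $\Phi$ is satisfiable. Otherwise its value is at most $\varphi(k,\Delta)$, with equality by Theorem 3. $\square$

Since $j$ is arbitrary, we get the following.

**Corollary 2** *For all fixed $k,\Delta\ge1$, MFCG on $(k,\Delta)$-instances has no polynomial time approximation algorithm with constant ratio, unless $\mathcal P=\mathcal{NP}$.* $\square$

## 5 Approaching the Guarantee in Polynomial Time

The search in Section 2 may take exponentially many steps. In this section we instead round a fractional solution. Here $k$ and $\Delta$ are part of the input.

### 5.1 A Fractional Solution

Order the vertices of $H$ by repeatedly picking one with the fewest neighbors among those already picked. Let $N^-(a)$ be the set of neighbors of $a$ that precede it, and let $j_a=|N^-(a)|$. For $z\in[0,1]^A$ define

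$$
y_a(z)=z_a\prod_{a'\in N^-(a)}(1-z_{a'}) .
$$

If $z$ is integral, then $y(z)$ is the incidence vector of a conflict-free set.

**Lemma 3** *For $z^0_a=1/(\Delta+1-j_a)$ we have $y_a(z^0)\ge1/(\Delta+1)$ for all $a\in A$.*

**Proof.** Let $a_0,\dots,a_{j_a-1}$ be the elements of $N^-(a)$ in the chosen order. When $a_i$ was picked, $a$ had $i$ picked neighbors, so $j_{a_i}\le i$. Hence

$$
y_a(z^0)\ \ge\ \frac1{\Delta+1-j_a}\prod_{i=0}^{j_a-1}\frac{\Delta-i}{\Delta+1-i}\ =\ \frac1{\Delta+1}. \qquad\square
$$

Greedy coloring partitions $A$ into at most $\Delta^2+1$ *color classes* such that vertices at distance one or two in $H$ get different colors. Each $y_a$ then contains at most one variable of a given class and is affine in it. Each variable occurs in at most $D=\Delta+1$ of the functions $y_a$.

### 5.2 Rounding One Color Class

We combine the counting argument of Beck and Fiala [4] with the iterative refinement of matroids due to Linhares, Olver, Swamy and Zenklusen [13]. Let $M'$ be a matroid on $A'$ with rank function $r'$, let $F\subseteq A'$, and let $\tau\ge0$. We need two facts about the restriction $M'|F$ and the contraction $M'/F$.

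(i) If $w$ is $\tau$-spanning for $M'|F$ and for $M'/F$, then it is $\tau$-spanning for $M'$. Indeed, by submodularity,

$$
w(A'\setminus X)\ge\tau\bigl(r'(F)-r'(F\cap X)\bigr)+\tau\bigl(r'(A')-r'(F\cup X)\bigr)\ge\tau\bigl(r'(A')-r'(X)\bigr).
$$

(ii) If $w$ is $\tau$-spanning for $M'$ and (1) holds with equality for $X=F$, then $w$ is $\tau$-spanning for both minors. The constraints for $M'/F$ are those for the supersets of $F$. The constraints for $M'|F$ follow by subtracting the equation for $F$ from the constraints for its subsets.

**Lemma 4** *Let $M$ be the graphic matroid of $G$, and let $z\in[0,1]^A$ and $\tau\ge D$ be rational. If $y(z)$ is $\tau$-spanning, then the variables of any one color class can be replaced in polynomial time by values in $\{0,1\}$ such that $y(z)$ becomes $(\tau-D)$-spanning.*

**Proof.** All variables outside the class are kept constant. We maintain a collection of minors of $M$ whose ground sets partition $A$. Each minor is *active* or *released*, and initially $M$ is the only one and is active. Some variables of the class will become *fixed* at 0 or 1. An element $a$ is *floating* if $y_a$ contains an unfixed variable of the class.

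Let $P$ be the polytope of all values in $[0,1]$ for the unfixed variables such that $y(z)$ is $\tau$-spanning for every active minor. As long as there is an active minor, compute a vertex of $P$, fix its integral coordinates, and perform one of the following steps.

1. If an active minor has at most $D$ floating elements, release it.
2. Otherwise, find an active minor $M'$ on $A'$ and a set $\emptyset\ne F\subsetneq A'$ for which (1) holds with equality. Replace $M'$ by the active minors $M'|F$ and $M'/F$.

Suppose neither step is possible and there are $q\ge1$ active minors. They contain more than $Dq$ floating elements, so there are more than $q$ unfixed variables. All of these are strictly between 0 and 1. The only nontrivial constraints that can hold with equality are the $q$ constraints with $X=\emptyset$. This is impossible at a vertex.

By (ii), $P$ remains nonempty. Each of the two steps occurs at most $|A|$ times. At the end we set all unfixed variables to 0.

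When a minor is released, $y(z)$ is $\tau$-spanning for it. Afterwards at most $D$ of its weights change, each by at most one. Since rank differences are integers, the final vector is $(\tau-D)$-spanning for this minor. Repeated use of (i) shows that it is $(\tau-D)$-spanning for $M$.

Separating over $P$ and finding the set $F$ are submodular minimization problems. For the latter, one tries all choices of one element inside $F$ and one outside. So both tasks, and the computation of a vertex, take polynomial time [9]. $\square$

By Lemmas 1 and 3, $y(z^0)$ is $k/(2\Delta+2)$-spanning. We apply Lemma 4 to one color class after the other. All variables outside the current class equal 0, 1 or their value in $z^0$, so the numbers involved have polynomial size. The result is a conflict-free set, and Lemma 1 bounds its cuts from below.

**Theorem 6** *For every $(k,\Delta)$-instance, a feasible flow of value at least*

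$$
\frac{k}{2\Delta+2}-(\Delta+1)(\Delta^2+1)
$$

*can be computed in polynomial time.* $\square$

## 6 *MFCG* on Directed Networks

A digraph is *$k$-arc-connected* if every nonempty proper set of nodes is left by at least $k$ arcs. It is *Eulerian* if indegree and outdegree agree at every node. Eulerian digraphs have the same cut values in both directions, so one might expect them to behave like undirected graphs. For *MFCG* this is not the case.

**Theorem 7** *For every $k\geq 1$ there is a $k$-arc-connected Eulerian digraph with unit capacities and a 2-ladder as conflict graph such that $f_{MFCG}=0$.*

**Proof.** Take the nodes $s=0,1,\dots,2^k=t$ and label the gaps with the binary words of length $k$ in lexicographic order. For every nonempty word $\omega$ of length at most $k$, add a forward arc spanning exactly the gaps whose label begins with $\omega$. The arcs of $\omega0$ and $\omega1$ are in conflict. In every gap add $k$ backward arcs without conflicts.

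The digraph is the union of $k$ paths from $s$ to $t$ and $k$ paths from $t$ to $s$, so it is Eulerian. Every cut separates the two nodes of some gap. It therefore has at least $k$ arcs in one direction, and hence in both. As in the proof of Theorem 4, every conflict-free set misses all forward arcs over some gap. $\square$

**Remark 2** A positive guarantee remains for symmetric digraphs, which arise from a $k$-edge-connected graph by replacing every edge with two opposite arcs. Suppose every arc is in at most $\Delta$ conflicts. Declare two distinct edges to be in conflict if some of their arcs are. This gives a $(k,2\Delta)$-instance, and a flow never needs both arcs of one edge. Theorem 3 thus yields $f_{MFCG}\ge\varphi(k,2\Delta)$. We do not know the exact guarantee for this class. We also do not know whether, in undirected networks, a flow of the exact value $\varphi(k,\Delta)$ can always be found in polynomial time.
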